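\documentclass[12pt,reqno]{amsproc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,amscd}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\capp}[1]{\lceil #1\rceil}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Reconstructing Sampled Functions by Straight-Line Homotopies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ferry, Mischaikow and Nanda showed that the homotopy class of a Lipschitz function between compact submanifolds of Euclidean spaces can be recovered, with high probability, as a simplicial map between nerves built on random samples. We give an elementary proof of their theorem, with the same radii, sample sizes and confidence. Every map is given by a formula, and every homotopy is assembled from line segments. We assume neither the nerve lemma nor the carrier lemma, and we use no subdivision and no induction. The one quoted result is the estimate of how many random points make a sample dense.
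\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A standard way to infer the topology of a manifold from a finite sample is to place a small ball around each sample point and record which balls intersect. The resulting simplicial complex is the {\em nerve} of the balls. If the data also include values of a function into a second manifold, then one would like a map of nerves which represents that function.

The basic guarantee for a single manifold is due to Niyogi, Smale and Weinberger. As in their work, a {\em manifold} is a smooth compact submanifold $\cX \subset \R^n$ without boundary. Its {\em condition number} is $1/\tau_\cX$, where $\tau_\cX$ is the supremum of those $r$ for which $(x,v) \mapsto x+v$ embeds the bundle of normal vectors of length less than $r$. The function $\beta_\cX$ below is recalled in Definition~\ref{defn:beta}.

\begin{thm}[{\cite[Thm.~3.1]{NSW}}]\label{thm:nsw}
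Let $0<\epsilon<\tau_\cX/2$ and $0<\delta\le 1$. If $X$ consists of more than $\beta_\cX(\epsilon,\delta)$ independent uniform points of $\cX$, then with probability greater than $1-\delta$ the union of the open $\epsilon$-balls around $X$ deformation retracts onto $\cX$.
\end{thm}

Our purpose is to give a simple proof of the counterpart for functions, which was established by Ferry, Mischaikow and Nanda. We write $\sim$ for homotopy of maps.

\begin{thm}[{\cite[Thm.~1.2]{FMN}}]\label{thm:main}
Let $\cX\subset\R^n$ and $\cY\subset\R^m$ be manifolds, and let $f:\cX\to\cY$ satisfy $\|f(x)-f(x')\|\le\kappa\|x-x'\|$ for some $\kappa\ge0$ and all $x,x'\in\cX$. Suppose that
\begin{enumerate}
\item $\delta_\cX$ and $\delta_\cY$ lie in $(0,1]$,
\item $0<\epsilon_\cX<\tau_\cX/2$, $0<\epsilon_\cY<\tau_\cY/2$ and $4\kappa\epsilon_\cX<\epsilon_\cY$, and
\item $X\subset\cX$ and $Y\subset\cY$ are finite samples of uniform points, all drawn independently, with $\#X>\beta_\cX(\epsilon_\cX,\delta_\cX)$ and $\#Y>\beta_\cY(\epsilon_\cY,\delta_\cY)$.
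\end{enumerate}
Let $N(X)$ and $N(Y)$ be the nerves of the open $\epsilon_\cX$-balls around $X$ and the open $\epsilon_\cY$-balls around $Y$. From $X$, $Y$, $\epsilon_\cX$, $\epsilon_\cY$ and $f|_X$ one can explicitly construct a simplicial map $\phi:N(X)\to N(Y)$ which recovers the homotopy class of $f$ with probability greater than $(1-\delta_\cX)(1-\delta_\cY)$. That is, with this probability there are homotopy equivalences $\theta_X:|N(X)|\to\cX$ and $\theta_Y:|N(Y)|\to\cY$, not depending on $f$, such that
\[
\theta_Y\circ|\phi|\sim f\circ\theta_X.
\]
\end{thm}

The map $\phi$ is easy to describe: it sends $\xi\in X$ to a point of $Y$ nearest to $f(\xi)$. The difficulty is to identify each nerve with its union of balls in a way that is compatible with $f$. In \cite{FMN} this is done with the carrier lemma and a controlled nerve lemma. The proof of the latter uses mapping cylinders of absolute neighborhood retracts, an induction over skeleta and the Vietoris--Smale theorem.

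The shortest alternative we know in the literature is to quote a {\em functorial} nerve theorem: a partition of unity gives an equivalence from the union to the nerve which is natural up to homotopy \cite{CO,BEJM}. (See \cite{BKRR} for a survey, and \cite[Sec.~5.2]{SP} for a related reconstruction of maps into Grassmannians.) This moves the work into the nerve theorem. Its textbook proof uses a blow-up of the covered space and the homotopy extension property \cite[Sec.~4.G]{Hatcher}. The elementary proof for convex covers by Bauer, Kerber, Roll and Rolle \cite[Sec.~3]{BKRR} passes to the barycentric subdivision, and the recent short proof by de~Silva \cite{dS} rests on cofibrations and a generalized carrier lemma. Those arguments apply to far more general covers than ours. For balls, we prove the nerve theorem, its control and its naturality together, by one identity and three straight-line homotopies.

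The ingredients are known. Mapping to a nerve by a partition of unity is classical. That balls with a common point cover the convex hull of their centers appears in \cite{dSG} and \cite[Lem.~4.1]{AM}. Adams and Mirth \cite{AM} combine this fact with barycenters, nearest-point projection and a linear homotopy to treat metric thickenings in which {\em every} point of the manifold is a vertex. For a finite sample, the corresponding segment can leave the nerve. We observe that its endpoints still lie in the open star of a common vertex, and we join them by the two-segment path which Milnor \cite{Milnor} introduced for such pairs of points. We have not seen this combination elsewhere, and we claim only the proof as new. The triangle inequalities which control $\phi$ are those of \cite{FMN}.

Section~\ref{sec:nerves} defines the maps and states the explicit nerve lemma. Section~\ref{sec:manifolds} recalls the sampling estimate of \cite{NSW} and includes a short proof of the retraction in Theorem~\ref{thm:nsw}; both are quoted without proof in \cite{FMN}. Theorem~\ref{thm:main} is deduced in Section~\ref{sec:functions}. Section~\ref{sec:noise}, which is not needed for the main theorem, treats noisy data. The nerve lemma is proved in Section~\ref{sec:proof}.

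\section{Nerves and Barycenters}\label{sec:nerves}

Let $P$ be a non-empty finite subset of a Euclidean space, equipped with a radius $\epsilon>0$. We write $\cB(p)$ for the open $\epsilon$-ball around $p\in P$ and $\cU(P)$ for the union of these balls. For $\sigma\subset P$, put $\capp{\sigma}=\bigcup_{p\in\sigma}\cB(p)$. When two such sets are in play, each carries its own radius.

\subsection{Nerves}
The simplices of the nerve $N(P)$ are the non-empty sets $\sigma\subset P$ whose balls have a common point. The realization $|N(P)|\subset\R^P$ consists of the probability vectors $\alpha=(\alpha_p)$ whose support $\supp\alpha=\{p\mid\alpha_p>0\}$ is a simplex. Those supported within a given simplex $\sigma$ form a convex set $|\sigma|$.

A function $\phi:P\to Q$ is {\em simplicial} if it takes simplices of $N(P)$ to simplices of $N(Q)$. It then induces the continuous map $|\phi|:|N(P)|\to|N(Q)|$ given by $|\phi|(\alpha)_q=\sum_{\phi(p)=q}\alpha_p$, and $|\phi|(\alpha)$ has support $\phi(\supp\alpha)$.

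\subsection{Barycenters}
For $\alpha\in|N(P)|$ and $z\in\cU(P)$, set
\[
b_P(\alpha)=\sum_{p\in P}\alpha_p\,p
\qquad\text{and}\qquad
s_P(z)_p=\frac{\max(0,\epsilon-\|z-p\|)}{\sum_{p'\in P}\max(0,\epsilon-\|z-p'\|)}.
\]
Both maps are continuous. The support of $s_P(z)$ is the simplex $\{p\mid z\in\cB(p)\}$, so $s_P$ maps $\cU(P)$ to $|N(P)|$.

\begin{lem}[Explicit Nerve Lemma]\label{lem:nerve}
Let $P$ and $Q$ be finite sets with radii, as above.
\begin{enumerate}
\item We have $b_P(|\sigma|)\subset\capp{\sigma}$ for every $\sigma\in N(P)$. In particular, $b_P$ maps into $\cU(P)$.
\item Suppose that $g:\cU(P)\to\cU(Q)$ is continuous and that $\phi:P\to Q$ satisfies $g(\cB(p))\subset\cB(\phi(p))$ for all $p\in P$. Then $\phi$ is simplicial and $b_Q\circ|\phi|\circ s_P\sim g$.
\item The maps $b_P:|N(P)|\to\cU(P)$ and $s_P:\cU(P)\to|N(P)|$ are homotopy inverses.
\end{enumerate}
\end{lem}

The proof, in Section~\ref{sec:proof}, uses only the definitions above and may be read now.

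\section{Recovering the Manifolds}\label{sec:manifolds}

Fix a $k$-dimensional manifold $\cX\subset\R^n$ and a radius $0<\epsilon<\tau_\cX/2$. A set $X$ is {\em $r$-dense} in $\cX$ if each point of $\cX$ is at distance less than $r$ from some point of $X$.

\begin{defn}\label{defn:beta}
Let $V(r)$ be the volume of a $k$-dimensional Euclidean ball of radius $r$, multiplied by $\cos^k(\arcsin(r/2\tau_\cX))$. For $0<\delta\le1$, put
\[
\beta_\cX(\epsilon,\delta)=\frac{\vol\cX}{V(\epsilon/4)}\left(\log\frac{\vol\cX}{V(\epsilon/8)}+\log\frac1\delta\right).
\]
\end{defn}

The following covering estimate is the only result we quote in proving Theorem~\ref{thm:main}.

\begin{prop}[{\cite[Prop.~3.2]{NSW}}]\label{prop:dense}
A sample of more than $\beta_\cX(\epsilon,\delta)$ independent uniform points of $\cX$ is $\epsilon/2$-dense in $\cX$ with probability greater than $1-\delta$.
\end{prop}

A shortest segment from a point to $\cX$ is normal to $\cX$. So by the definition of $\tau_\cX$, each $z$ at distance less than $\tau_\cX$ from $\cX$ has a unique nearest point $\pi_\cX(z)\in\cX$. Moreover, $\pi_\cX$ is the projection of the embedded normal bundle, and hence is continuous. In particular, if $v$ is normal at $x$ and $\|v\|<\tau_\cX$, then $x$ is the point of $\cX$ nearest to $x+v$:
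\begin{equation}\label{eq:normal}
\|x+v-x'\|\ge\|v\|\qquad\text{for all }x'\in\cX.
\end{equation}
Since $\pi_\cX(z)$ is a nearest point, we also have
\begin{equation}\label{eq:twice}
\|\pi_\cX(z)-x'\|\le\|\pi_\cX(z)-z\|+\|z-x'\|\le2\|z-x'\|\qquad\text{for all }x'\in\cX.
\end{equation}

The next proposition is the case of \cite[Prop.~3.1]{NSW} that we need; with Proposition~\ref{prop:dense} it gives Theorem~\ref{thm:nsw}. The strategy of retracting along normal segments by means of \eqref{eq:normal} is that of \cite{NSW} and \cite[Thm.~3]{Attali}. For $\epsilon<\tau_\cX/2$ the computation is brief.

\begin{prop}\label{prop:retract}
If a finite set $X\subset\cX$, equipped with the radius $\epsilon$, is $\epsilon/2$-dense in $\cX$, then $\pi_\cX:\cU(X)\to\cX$ is a strong deformation retraction.
\end{prop}

\begin{proof}
It suffices to show that $\cU(X)$ contains the segment from each of its points $z$ to $x=\pi_\cX(z)$. Say $z\in\cB(\xi)$ with $\xi\in X$, and $z\ne x$. Write $z=x+t_0\nu$, where $\nu$ is a unit normal and $0<t_0\le\|z-\xi\|<\epsilon$. By density, $x+t\nu\in\cU(X)$ for $0\le t\le\epsilon/2$. For larger $t$, write
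\[
\|x+t\nu-\xi\|^2=t^2+\ell(t),
\]
where $\ell$ is affine. We have $\ell(t_0)<\epsilon^2$, while $\ell(2\epsilon)\ge0$ by \eqref{eq:normal}. As $2\epsilon-t_0>\epsilon$, the slope of $\ell$ is greater than $-\epsilon$. Hence $t^2+\ell(t)$ increases for $t\ge\epsilon/2$, and so $x+t\nu\in\cB(\xi)$ whenever $\epsilon/2\le t\le t_0$.
\end{proof}

\section{Recovering the Function}\label{sec:functions}

We now adopt the hypotheses of Theorem~\ref{thm:main}, and equip $X$ and $Y$ with the radii $\epsilon_\cX$ and $\epsilon_\cY$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\xi\in X$, let $\phi(\xi)$ be a point of $Y$ nearest to $f(\xi)$. (Should this map fail to be simplicial, output a constant map instead.) By Proposition~\ref{prop:dense} and independence, with probability greater than $(1-\delta_\cX)(1-\delta_\cY)$ the set $X$ is $\epsilon_\cX/2$-dense in $\cX$ and $Y$ is $\epsilon_\cY/2$-dense in $\cY$. Assume that this is so. By Lemma~\ref{lem:nerve}(3) and Proposition~\ref{prop:retract}, the maps
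\[
\theta_X=\pi_\cX\circ b_X\qquad\text{and}\qquad\theta_Y=\pi_\cY\circ b_Y
\]
are homotopy equivalences.

Let $g=f\circ\pi_\cX:\cU(X)\to\cY\subset\cU(Y)$. For $\xi\in X$ and $z\in\cB(\xi)$, inequality \eqref{eq:twice} and the density of $Y$ give
\begin{equation}\label{eq:balls}
\|g(z)-\phi(\xi)\|\le\kappa\|\pi_\cX(z)-\xi\|+\|f(\xi)-\phi(\xi)\|<2\kappa\epsilon_\cX+\epsilon_\cY/2<\epsilon_\cY.
\end{equation}
Thus $g(\cB(\xi))\subset\cB(\phi(\xi))$. By Lemma~\ref{lem:nerve}, the nearest-point map $\phi$ is simplicial, and
\[
b_Y\circ|\phi|\;\sim\;b_Y\circ|\phi|\circ s_X\circ b_X\;\sim\;g\circ b_X.
\]
So the left square below commutes up to homotopy, and the right square commutes by the definition of $g$:
\[
\begin{CD}
|N(X)| @>{b_X}>> \cU(X) @>{\pi_\cX}>> \cX\\
@V{|\phi|}VV @VV{g}V @VV{f}V\\
|N(Y)| @>>{b_Y}> \cU(Y) @>>{\pi_\cY}> \cY.
\end{CD}
\]
The outer rectangle says that $\theta_Y\circ|\phi|\sim f\circ\theta_X$.
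\end{proof}

\begin{rem}
The finer statements of \cite[Sec.~4]{FMN} follow as well. There $\phi(\xi)$ may be any point of $Y$ at distance less than $\epsilon_\cY-2\kappa\epsilon_\cX$ from $f(\xi)$. The left side of \eqref{eq:balls} is then still less than $\epsilon_\cY$, so the proof applies. Every such $\phi$ satisfies $g(\capp\sigma)\subset\capp{\phi(\sigma)}$, which is the definition of a {\em simplicial reconstruction} in \cite{FMN}, and the homotopy class of $|\phi|\sim s_Y\circ g\circ b_X$ does not depend on the choice. Finally, by Remark~\ref{rem:unique}, the maps $b_X$ and $b_Y$ may be replaced by any of the controlled equivalences used there.
\end{rem}

\section{Allowing Bounded Noise}\label{sec:noise}

The same argument gives the noisy version \cite[Thm.~5.6]{FMN}. We use the noise model of \cite[Sec.~7]{NSW}, which for the manifold $\cX$ consists of the following assumptions.
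\begin{itemize}
\item[\bf Rad:] We have $0<r_\cX<(3-\sqrt8)\tau_\cX$, and $\epsilon_\cX$ lies strictly between the roots of the quadratic $t^2-(\tau_\cX+r_\cX)t+2\tau_\cX r_\cX$.
\item[\bf Law:] The probability measure $\mu_\cX$ is supported in the open $r_\cX$-neighborhood of $\cX$. For each $0<t<r_\cX$, the infimum $\Omega_t$ of the measures of open $t$-balls centered on $\cX$ is positive.
\item[\bf Num:] The sample $X$ consists of more than $\Omega_{r_\cX/2}^{-1}\log(\Lambda/\delta_\cX)$ independent points with law $\mu_\cX$. Here $0<\delta_\cX\le1$, and $\Lambda$ is the least number of open $r_\cX/2$-balls centered on $\cX$ which cover $\cX$.
\end{itemize}
Propositions~\ref{prop:dense} and~\ref{prop:retract} are replaced by the following result, which we quote, as \cite{FMN} does.

\begin{prop}[{\cite[Props.~7.1 and~7.2]{NSW}}]\label{prop:noise}
Under these assumptions, with probability greater than $1-\delta_\cX$, the set $X$ is $r_\cX$-dense in $\cX$ and $\pi_\cX:\cU(X)\to\cX$ is a strong deformation retraction.
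\end{prop}

\begin{thm}
Let $f:\cX\to\cY$ be $\kappa$-Lipschitz, and let $X$ and $Y$ be independent samples satisfying {\bf Rad}, {\bf Law} and {\bf Num} for $\cX$ and $\cY$ respectively. Suppose that $f':X\to\R^m$ satisfies $\|f'(\xi)-f(\pi_\cX(\xi))\|\le d$ for all $\xi\in X$, where
\[
2\kappa(\epsilon_\cX+r_\cX)+2d+r_\cY<\epsilon_\cY.
\]
Let $\phi(\xi)$ be a point of $Y$ nearest to $f'(\xi)$. Then, with probability greater than $(1-\delta_\cX)(1-\delta_\cY)$, the map $\phi$ is a simplicial reconstruction of $f$ and recovers its homotopy class.
\end{thm}

\begin{proof}
Assume the conclusion of Proposition~\ref{prop:noise} for both samples, and put $g=f\circ\pi_\cX$. The density of $Y$ gives $\|f'(\xi)-\phi(\xi)\|<d+r_\cY$. For $z\in\cB(\xi)$, inequality \eqref{eq:twice} with $x'=\pi_\cX(\xi)$ gives $\|\pi_\cX(z)-\pi_\cX(\xi)\|<2(\epsilon_\cX+r_\cX)$. Therefore
\[
\|g(z)-\phi(\xi)\|<2\kappa(\epsilon_\cX+r_\cX)+d+(d+r_\cY)<\epsilon_\cY.
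\]
This takes the place of \eqref{eq:balls}, and the rest of the proof of Theorem~\ref{thm:main} is unchanged.
\end{proof}

\section{A Proof of the Explicit Nerve Lemma}\label{sec:proof}

All three assertions come from the convex hull property credited in the Introduction.

\begin{prop}\label{prop:hull}
Let $\alpha\in|N(P)|$. Then $b_P(\alpha)\in\cB(p)$ for some $p\in\supp\alpha$.
\end{prop}

\begin{proof}
Let $z$ be a common point of the balls around $\supp\alpha$, and put $c=b_P(\alpha)$. Since $\sum_p\alpha_p(p-c)=0$, we have
\[
\sum_p\alpha_p\|p-c\|^2=\sum_p\alpha_p\|p-z\|^2-\|c-z\|^2<\epsilon^2.
\]
Hence $\|p-c\|<\epsilon$ for some $p$ with $\alpha_p>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nerve}]
(1) This is immediate from Proposition~\ref{prop:hull}.

(2) If $z$ lies in all the balls around $\sigma\subset P$, then $g(z)$ lies in all the balls around $\phi(\sigma)$. So $\phi$ is simplicial. Now let $z\in\cU(P)$ and $\alpha=|\phi|(s_P(z))$. Taking $\sigma=\supp s_P(z)$, we see that $g(z)$ lies in {\em every} ball around $\supp\alpha$. By Proposition~\ref{prop:hull}, $b_Q(\alpha)$ lies in {\em one} of them, and that ball contains the segment from $b_Q(\alpha)$ to $g(z)$. Thus the straight-line homotopy from $b_Q\circ|\phi|\circ s_P$ to $g$ stays in $\cU(Q)$.

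(3) Applying (2) to the identity maps gives $b_P\circ s_P\sim\id$. For the other composite, let $\alpha\in|N(P)|$ and $\alpha'=s_P(b_P(\alpha))$. Proposition~\ref{prop:hull} says precisely that the supports of $\alpha$ and $\alpha'$ meet. We may therefore follow Milnor and define a probability vector $\gamma$, depending continuously on $\alpha$, by
\[
\gamma_p=\frac{\min(\alpha_p,\alpha'_p)}{\sum_{p'\in P}\min(\alpha_{p'},\alpha'_{p'})}.
\]
Its support is $\supp\alpha\cap\supp\alpha'$. So the segment from $\alpha$ to $\gamma$ lies in the simplex $|\supp\alpha|$, and the segment from $\gamma$ to $\alpha'$ lies in the simplex $|\supp\alpha'|$. These two straight-line homotopies give $\id\sim s_P\circ b_P$.
\end{proof}

\begin{rem}\label{rem:unique}
The last argument used only the continuity of $b_P$ and property (1). It therefore shows that $s_P\circ\zeta\sim\id$ for every continuous $\zeta:|N(P)|\to\cU(P)$ satisfying $\zeta(|\sigma|)\subset\capp\sigma$ for all simplices $\sigma$. Hence $\zeta\sim b_P\circ s_P\circ\zeta\sim b_P$. In particular, every controlled equivalence in the sense of \cite[Lem.~2.3]{FMN} is homotopic to the barycenter map.
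\end{rem}

\end{document}
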